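# From Many Indicators to Significant Coefficients: Inference on Optimal Monetary Policy in Data-Rich Gaussian Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct confidence intervals for individual coefficients of the optimal policy rule from one time series of length $T$, when the number of state variables grows in proportion to $T$. The economy is linear, Gaussian and stationary with short memory, and the loss is quadratic in a fixed number of targets. No sparsity or factor structure is assumed. Least squares can be inconsistent in this regime, so we use generalized least squares with weights chosen by a concave program. Under nondegeneracy conditions, the estimator is $\sqrt T$-normal with consistent standard errors whenever a persistence-adjusted count of the variables is at most $\kappa T$ for some $\kappa<1$. The constant is sharp: for every $\kappa>1$, uniformly consistent estimation is impossible. The same dichotomy holds for regressions in short-memory stationary Gaussian series, including vector autoregressions and local projections.

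*Keywords:* Economic policy; Markov decision processes; Many controls; Confidence interval

## 1 Introduction

A monetary policy rule says which variables move the interest rate, and by how much. The rule of Taylor (1993) uses two. Svensson (2003) objects that an optimal rule responds to everything that helps to forecast the targets, and central banks do follow hundreds of series (Bernanke and Boivin, 2003). History, however, is short. A standard quarterly database for the United States has about 250 series and about as many quarters (McCracken and Ng, 2021).

Wang and Yang (2024) propose to make a learned policy understandable by reporting a confidence interval for each of its coefficients. Their theory builds on V-learning (Luckett et al., 2020), with a fixed number of variables and a growing number of independent sequences. They also need the state to omit no relevant variable, and they argue that rich data make this plausible. These requirements pull in opposite directions, since a country has one history and a complete state is large relative to it. We ask whether the coefficients of the optimal rule can still be tested in that situation.

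Existing results do not cover it. Inference for optimal linear-quadratic rules is available in fixed dimension (Wang and Janson, 2021). High-dimensional local projections rely on sparsity (Adamek et al., 2024; Gao et al., 2026). Cattaneo et al. (2018) allow proportionally many controls without sparsity, but not the feedback from current errors to future regressors that occurs in a dynamic economy. That feedback creates a bias (Nickell, 1981) which grows with the dimension (Abadir et al., 1999).

The closest work is Mikusheva and Sølvsten (2025). They show that least squares can be inconsistent with many weakly exogenous controls, and they correct it by making a subdiagonal trace of the residual-making matrix vanish. We take that idea from them. Their theory treats feedback lasting a fixed finite number of periods, whereas a shock in a vector autoregression generally affects all later regressors.

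This paper makes three contributions.

First, we give $\sqrt T$ confidence intervals for the coefficients of the optimal rule in a linear Gaussian economy with quadratic loss (Theorem 1). The transition matrix may be dense, with a number of unknown entries of the same order as the number of scalar observations. Besides short memory and nondegeneracy, we require only that an effective dimension $p_{\rm eff}$ be at most $\kappa T$ with $\kappa<1$.

Second, we solve the underlying regression problem for short-memory stationary Gaussian series under the same dimension condition (Theorem 2). Errors may be correlated with the controls at all leads and lags. To our knowledge, this is the first $\sqrt T$ inference for coefficients of dense vector autoregressions and local projections whose dimension is proportional to $T$.

Third, we show that the threshold $\kappa=1$ is sharp (Theorem 3). In the regression problem, consistent estimation can fail above it even when the actual number of controls is an arbitrarily small fraction of $T$.

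Our proofs use Gaussian integration by parts and the matrix Dyson equation (Pastur and Shcherbina, 2011; Ajanki et al., 2019). The weights act like the reaction term of Thouless et al. (1977). A related leverage correction for random row sampling appears in Niu et al. (2025).

Section 2 presents the model, the estimator and the main theorem. Section 3 treats general regressions, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Confidence Interval Estimation in a Data-Rich Economy

### 2.1 Settings

The state is $S_t\in\mathbb R^p$, with $p\ge2$, and the action is $A_t\in\mathbb R$. Write $X_t=(S_t,A_t)$. The economy and the behavior policy are

$$S_{t+1}=FS_t+gA_t+\varepsilon_{t+1},\qquad A_t=b^\top S_t+\eta_t. \tag{1}$$

Here $(\varepsilon_t)$ and $(\eta_t)$ are independent sequences of i.i.d. centered Gaussian shocks. All coefficients and covariances are unknown and may change with $T$.

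The observed targets $y_t\in\mathbb R^r$ are a linear function of $X_t$, with $r$ fixed. The reward is $-|y_t|^2$, and the discount factor $\gamma\in(0,1)$ is fixed. The optimal policy maximizes expected discounted reward over all history-dependent policies with $\mathbb E\sum_t\gamma^t|X_t|^2<\infty$.

Let $L=\lceil T^{1/5}\rceil$. We observe one sequence of $T+L$ dates under the behavior policy.

For a stationary series $X$, let $\bar X_t=\operatorname{Var}(X_t)^{-1/2}X_t$ and $\Lambda_\ell=\mathbb E[\bar X_{t+\ell}\bar X_t^\top]$. Its *effective dimension* is

$$p_{\rm eff}(X)=\sup_\omega\sum_{\ell\in\mathbb Z}\operatorname{tr}(\Lambda_\ell)\cos(\ell\omega). \tag{2}$$

This is at least the dimension of $X$, with equality for white noise. For $d$ independent AR(1) series with coefficient $\rho\ge0$, it equals $d(1+\rho)/(1-\rho)$.

Fix the index $j$ of the variable to be tested. Let $x_t=(S_{t,j},A_t)$, and let the controls $Z_t$ be the other states. Below, $C_0$ is a fixed constant and $\|\cdot\|$ is the operator norm.

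**Assumption 1. Stationarity:** *The matrix $F+gb^\top$ has spectral radius below one, and $X$ is stationary with nonsingular covariance.*

**Assumption 2. Short Memory:** *$\|\Lambda_\ell\|\le C_0(1+|\ell|)^{-5}$ for all $\ell$.*

**Assumption 3. Effective Dimension:** *$p_{\rm eff}(X)\le\kappa T$.*

**Assumption 4. Scale:** *$\mathbb E|y_t|^2\le C_0$, and $\Omega=\operatorname{Var}(x_t\mid Z_t)$ has eigenvalues in $[1/C_0,C_0]$.*

The last assumption concerns the local projections (Jordà, 2005),

$$\mathbb E[y_{t+h}\mid X_t]=\Psi_hS_t+\psi_hA_t,\qquad h\ge0. \tag{3}$$

**Assumption 5. Effective Instrument:** *$|\sum_h\psi_hz^h|\ge1/C_0$ for all complex $z$ with $|z|=\sqrt\gamma$.*

Assumptions 2 and 3 are unchanged by invertible linear transformations of the variables, so the controls may be nearly collinear. Under Assumption 2, Assumption 3 holds whenever $p$ is a small enough fixed fraction of $T$. Assumption 4 fixes units and requires independent variation in the action. Assumption 5 says that the instrument moves some target at every frequency.

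### 2.2 Parameterization of the Optimal Policy

Let $\theta_h$ be the $r\times2$ matrix whose columns are $\gamma^{h/2}$ times the $j$th column of $\Psi_h$ and $\gamma^{h/2}\psi_h$. Call these columns $\theta_h^{(1)}$ and $\theta_h^{(2)}$. For any summable sequence $\theta$ of such matrices, define

$$\mu=(\theta_h^{(1)})_{h\ge0},\qquad(\mathcal R\nu)_h=\sum_{i=0}^h\theta^{(2)}_{h-i}\nu_i,\qquad \beta(\theta)=-\big[(\mathcal R^\top\mathcal R)^{-1}\mathcal R^\top\mu\big]_0, \tag{4}$$

where $\mathcal R$ acts on square-summable sequences.

**Lemma 1.** *Under Assumptions 1 and 5, the optimal policy is $A_t=\beta^{*\top}S_t$, and $\beta_j^*=\beta(\theta)$.*

This is certainty equivalence written in terms of impulse responses, as in Barnichon and Mesters (2023) and McKay and Wolf (2023). It reduces $\beta_j^*$ to the coefficients of two regressors in (3).

It is natural to estimate $\theta_h$ by least squares for $h\le L$, set the remaining terms to zero, and substitute in (4). This fails even when the controls are irrelevant.

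**Proposition 1.** *Let $y_{t+1}=A_t+\epsilon_{t+1}$ and $A_t=\eta_t$, with independent standard Gaussian white noises. Let the state consist of $y_t$ and $d$ further independent Gaussian AR(1) series with coefficient $\rho\in(0,1)$. Then $\beta^*=0$. There are $c_0,C>0$, depending on $\rho$ and $\gamma$, such that if $d/T\to c\in(0,c_0]$, the least-squares estimate of the optimal coefficient on $y_t$ is within $Cc^{3/2}$ of $c\rho/2$ with probability tending to one.*

The reason is that partialling out persistent controls mixes different dates. It therefore pairs each error with future regressors, which depend on that error.

### 2.3 Offline Confidence Interval Estimation

Bold letters denote data matrices with rows $t=1,\dots,T$. In particular, $\mathbf y_h$ has rows $y_{t+h}^\top$. Let $U_\ell$ be the $T\times T$ matrix with entries $1\{s-t=\ell\}$. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf Z$. For positive definite $D$, put

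$$P(D)=N(N^\top DN)^{-1}N^\top .$$

This matrix removes the controls in generalized least squares with working covariance $D$.

**Step 1: Weights.** Over positive definite symmetric Toeplitz matrices of bandwidth $L$, solve the concave program

$$\hat D=\arg\max_D\ \big\{\log\det(N^\top DN)-\operatorname{tr}D\big\},\qquad \hat P=P(\hat D). \tag{5}$$

Its first-order conditions are $\operatorname{tr}\hat P=T$ and $\operatorname{tr}(\hat PU_\ell)=0$ for $1\le|\ell|\le L$. Thus $\hat P$ gives zero total weight to each of these leads and lags.

**Step 2: Coefficient.** Set

$$\hat\Omega=\frac{\mathbf x^\top\hat P\mathbf x}{T},\qquad \hat\theta_h=\gamma^{h/2}\,\frac{\mathbf y_h^\top\hat P\mathbf x}{T}\,\hat\Omega^{-1}\,1\{h\le L\},\qquad\hat\beta_j=\beta(\hat\theta). \tag{6}$$

**Step 3: Standard error.** For a data matrix $\mathbf Y$, a symmetric matrix $B$, and $|\ell|,|m|\le L$, define

$$\hat H_{\ell m}=\frac{\operatorname{tr}(\hat PU_\ell\hat PU_m^\top)}T,\qquad\hat\Gamma_\ell=\frac{\mathbf Y^\top\hat PU_\ell\hat P\mathbf Y}T,$$

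$$\hat\sigma^2(\mathbf Y,B)=2\sum_{|\ell|,|m|\le L}(\hat H^{-1})_{\ell m}\operatorname{tr}(B\hat\Gamma_\ell B\hat\Gamma_m^\top). \tag{7}$$

The factor $\hat H^{-1}$ is a time series counterpart of the variance correction of Cattaneo et al. (2018). Let $\hat K_h=\partial\beta(\hat\theta)/\partial\theta_h$, and set

$$\hat\xi_t=\sum_{h\le L}\hat K_h^\top(\gamma^{h/2}y_{t+h}-\hat\theta_hx_t),\qquad\hat B=\frac12\begin{pmatrix}0&\hat\Omega^{-1}\\ \hat\Omega^{-1}&0\end{pmatrix},\qquad\hat\sigma_j^2=\hat\sigma^2\big((\mathbf x,\hat{\boldsymbol\xi}),\hat B\big).$$

Arbitrary default values may be used if a maximizer or an inverse does not exist. This event has vanishing probability.

**Theorem 1.** *Fix $\kappa<1$. Consider any sequence of economies and indices $j$ satisfying Assumptions 1–5.*

1. *There is a bounded deterministic sequence $\sigma_T\ge0$ such that $\hat\sigma_j^2-\sigma_T^2\to0$ in probability and, for every real $s$,*
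$$\mathbb E\exp\{\mathrm is\sqrt T(\hat\beta_j-\beta_j^*)\}-\exp(-\sigma_T^2s^2/2)\to0.$$
*In particular, if $\liminf\sigma_T>0$, then*
$$\sqrt T(\hat\beta_j-\beta_j^*)/\hat\sigma_j\xrightarrow{d}N(0,1).$$

2. *If Assumption 4 holds for every $j$, then $\max_{j\le p}|\hat\beta_j-\beta_j^*|=O_P(\sqrt{\log T/T})$.*

When $\liminf\sigma_T>0$, the interval $\hat\beta_j\pm1.96\,\hat\sigma_j/\sqrt T$ therefore has asymptotic coverage 95%. The procedure requires no knowledge of $\kappa$, $C_0$ or the behavior policy.

## 3 Extension to General Time Series Regressions

The Markov property is needed only to identify the optimal rule. The statistical result holds without it.

Let $(Z_t,Y_t)$ be a centered stationary Gaussian series. Suppose that $Z_t\in\mathbb R^d$ has nonsingular covariance and that $Y_t$ has fixed dimension $k$. Put

$$u_t=Y_t-\mathbb E[Y_t\mid Z_t],\qquad\Gamma_\ell=\mathbb E[u_{t+\ell}u_t^\top].$$

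Every regression among the components of $Y_t$ that controls for $Z_t$ is determined by $\Gamma_0$.

**Assumption 6. Short Memory:** *The lag-$\ell$ autocovariance of $(\bar Z_t,u_t)$ has norm at most $C_0(1+|\ell|)^{-5}$ for all $\ell$.*

**Theorem 2.** *Suppose Assumption 6 holds and $p_{\rm eff}(Z)\le\kappa T$ for a fixed $\kappa<1$. Let $B$ be a bounded sequence of symmetric $k\times k$ matrices, and put*

$$\hat\zeta=\sqrt T\operatorname{tr}\{B(\mathbf Y^\top\hat P\mathbf Y/T-\Gamma_0)\}.$$

*There is a bounded deterministic sequence $\sigma_T\ge0$ such that:*

1. *$\mathbb Ee^{\mathrm is\hat\zeta}-e^{-\sigma_T^2s^2/2}\to0$ for every real $s$;*
2. *$\hat\sigma^2(\mathbf Y,B)-\sigma_T^2\to0$ in probability;*
3. *$\sigma_T^2\ge\sigma_{0,T}^2-O(1/T)$, where $\sigma_{0,T}^2=T^{-1}\operatorname{Var}(\sum_{t\le T}u_t^\top Bu_t)$.*

The delta method gives inference for a regression coefficient whose regressor has residual variance bounded away from zero. Including a future value in $Y_t$ covers vector autoregressions and local projections at a fixed horizon.

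The quantity $\sigma_{0,T}^2$ is the variance obtained when the coefficients on the controls are known. Part 3 thus shows that the usual nondegeneracy condition implies $\liminf\sigma_T>0$, both here and in Theorem 1. For serially independent data, formula (A.9) below gives $\sigma_T^2=\sigma_{0,T}^2/(1-d/T)+o(1)$, as for least squares.

## 4 Sharpness of the Threshold

Call a parameter $\vartheta$ *inestimable* over a sequence of model classes if

$$\liminf_{T\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\text{models}}\ \mathbb P(|\hat\vartheta-\vartheta|\ge1/2)\ge1/2 .$$

**Theorem 3.** *Fix $\kappa>1$.*

1. *For some $C_0$, the coefficient $\beta_j^*$ is inestimable over economies satisfying Assumptions 1–5.*
2. *For every $c>0$ there is a $C_0$ with the following property. The coefficient on $Y_{t,1}$ in the regression of $Y_{t,2}$ on $(Y_{t,1},Z_t)$ is inestimable over series satisfying Assumption 6, $\operatorname{Var}(u_{t,1})\ge1/2$, $p_{\rm eff}(Z)\le\kappa T$ and $d\le cT$.*

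The example in Part 1 has more variables than dates. Part 2 shows that persistence alone can cause the same failure, so $p_{\rm eff}(Z)$ cannot be replaced by $d$ in Theorem 2.

## 5 Conclusion

Testing the coefficients of an optimal rule is compatible with a state whose dimension is proportional to the length of the record. In the Gaussian models studied here, a reweighting of dates gives valid $\sqrt T$ inference while the effective dimension stays below $\kappa T$ with $\kappa<1$. For $\kappa>1$, no method is uniformly consistent.

Three restrictions remain. Our proofs use Gaussian shocks. As in any Markov decision process, the transition law is assumed not to change with the rule. Finally, Theorem 3 leaves open whether the Markov structure can be exploited in persistent economies with $p<T<p_{\rm eff}$. The results are asymptotic, and we report no simulations or empirical estimates.

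## Appendix: Proofs

### A.1 Notation and Tools

Sections A.1–A.4 use the setting of Theorem 2, with $T$ large. The estimator depends on $\mathbf Z$ only through its column space, so we take $\operatorname{Var}(Z_t)=I$. In these sections $\Lambda_\ell$ refers to $Z$. Note that $d\le\kappa T$.

Write $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. Matrix error terms are measured in operator norm. A random quantity is $O_*(a)$ if its $L^n$ norm is at most $C_na$ for every fixed $n$. Such bounds multiply, by Hölder's inequality. They also imply the bound $T^\epsilon a$ outside an event of probability $O(T^{-2})$, for any fixed $\epsilon>0$. All constants are uniform over lags and over the model class.

By Assumption 6, the covariance matrix of all entries of $(\mathbf Z,\mathbf u)$ has bounded norm. We use two standard facts for smooth functions $f$ of these entries which, with their derivatives, have polynomial growth.

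- **Concentration** (Pisier, 1986). For $n\ge2$, $\|f-\mathbb Ef\|_{L^n}\le C\sqrt n\,\big\||\nabla f|\big\|_{L^n}$.
- **Integration by parts.** If $\chi$ is centered and jointly Gaussian with the entries, then $\mathbb E[\chi f]=\mathbb E[\partial_\chi f]$. Here $\partial_\chi$ is the derivative in the direction given by their covariances with $\chi$.

Put $V=\mathbf Z/\sqrt T$. For deterministic $M$ of the appropriate size, define

$$\mathcal S(M)=\mathbb E[VMV^\top]=\frac1T\sum_\ell\langle\Lambda_\ell,M\rangle U_\ell,\qquad\mathcal S^*(M)=\mathbb E[V^\top MV]=\frac1T\sum_\ell\langle U_\ell,M\rangle\Lambda_\ell. \tag{A.1}$$

These maps are completely positive and adjoint to each other. We have $\mathcal S^*(I)=I$. The Toeplitz matrix $\mathcal S(I)$ has symbol in $[0,\kappa]$ by (2), so $0\preceq\mathcal S(I)\preceq\kappa I$. Hence $\Phi=\mathcal S\mathcal S^*$ is positive semidefinite for $\langle\cdot,\cdot\rangle$, and

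$$\|\Phi(M)\|\le\|\Phi(I)\|\,\|M\|\le\kappa\|M\|.$$

For $D\succ0$ and $\lambda\ge0$, whenever $Q$ below exists,

$$\begin{pmatrix}D&V\\V^\top&-\lambda I\end{pmatrix}^{-1}=\begin{pmatrix}P&W\\W^\top&-Q\end{pmatrix},\quad\begin{aligned}Q&=(V^\top D^{-1}V+\lambda I)^{-1},\quad W=D^{-1}VQ,\\P&=D^{-1}-D^{-1}VQV^\top D^{-1}.\end{aligned} \tag{A.2}$$

Here $0\preceq P\preceq D^{-1}$ and $W^\top DW\preceq Q$. For $\lambda=0$, the upper left block is $P(D)$.

From now on, $P,W,Q$ and the full inverse $\mathcal G$ refer to the oracle choice

$$D=D_0:=I-\mathcal S(I),\qquad\lambda=1/T.$$

Thus $\|P\|\le C$ and $\|\mathcal G\|\le CT$ always. This justifies the uses of the two facts above.

### A.2 The Oracle Weights

**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-e^{-\sqrt T}$, we have $V^\top V\succeq I/C$. Consequently, $\|\mathcal G\|$ has $L^n$ norm at most $C$ for $n\le T^{1/3}$. On $\mathcal E$, every symmetric $D$ with $\|D-D_0\|\le(1-\kappa)/2$ satisfies*

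$$\|P(D)-P\|\le C(\|D-D_0\|+1/T). \tag{A.3}$$

*Proof.* We use the following theorem of Bandeira et al. (2023). Let $\mathcal X=M_0+\sum_ig_iM_i$ have self-adjoint $n\times n$ coefficients and independent standard normal $g_i$. Let $\mathcal X_{\rm free}=M_0\otimes1+\sum_iM_i\otimes s_i$, with free semicircular $s_i$. Put $\sigma^2=\|\sum_{i\ge1}M_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal X$ is within

$$C\{(v\sigma)^{1/2}(\log n)^{3/4}+vt\}$$

of the spectrum of $\mathcal X_{\rm free}$.

Apply this to $\mathcal X=\begin{pmatrix}I&V\\V^\top&0\end{pmatrix}$, writing $V=\sum_ig_iV_i$. Here $\sigma=1$ and $v^2\le C/T$. For $t=T^{1/4}$, the distance above tends to zero.

Represent $s_i=l_i+l_i^*$ by creation operators, with $l_i^*l_j=1\{i=j\}$. The operator $\sum V_i\otimes l_i$ is an isometry, because $\sum V_i^\top V_i=I$. The operator $\sum V_i\otimes l_i^*$ has squared norm $\|\sum V_iV_i^\top\|\le\kappa$. Hence $V_{\rm free}^*V_{\rm free}\succeq(1-\sqrt\kappa)^2I$.

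By (A.2), $\mathcal X_{\rm free}$ has a bounded inverse. So does $\mathcal X$, with the stated probability, and the lower right block of $\mathcal X^{-1}$ is $-(V^\top V)^{-1}$. This proves the first claim.

On $\mathcal E$, (A.2) gives $\|\mathcal G\|\le C$. Together with $\|\mathcal G\|\le CT$ elsewhere, this gives the moment bound. The resolvent identity gives (A.3). ∎

Define $H_{\ell m}=T^{-1}\operatorname{tr}(PU_\ell PU_m^\top)$ and $\bar H_{\ell m}=\mathbb EH_{\ell m}$ for all integers $\ell,m$. These entries are bounded. When $H$ and $\bar H$ are used as matrices, the indices satisfy $|\ell|,|m|\le L$.

**Lemma 3.**

1. *$\operatorname{tr}(PU_\ell)=T\,1\{\ell=0\}+O_*(1)$.*
2. *For deterministic $E$, $\ \mathbb E[PEP]=\sum_{n\ge0}\Phi^n(E)+O(\|E\|/T)$.*
3. *$\|H-\bar H\|=O_*(L/T)$, and the eigenvalues of $\bar H$ lie in $[3/4,C]$.*

*Proof.* Write $\mathcal G^{-1}=\mathcal A+\mathcal V$, where $\mathcal A=\operatorname{diag}(D_0,-I/T)$ and $\mathcal V$ is the Gaussian part. Take $\|E\|\le1$, and put $\tilde E=\operatorname{diag}(E,0)$ and $\mathcal F=\mathcal G\tilde E\mathcal G$.

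*Fluctuations.* We have $d\mathcal G=-\mathcal G(d\mathcal V)\mathcal G$ and $\|d\mathcal V\|_F=\sqrt{2/T}\,\|d\mathbf Z\|_F$. All matrices have size at most $2T$. Concentration therefore gives, for deterministic $M'$,

$$\langle M',M-\mathbb EM\rangle=O_*(\|M'\|),\qquad M\in\{\mathcal G,\mathcal F\}. \tag{A.4}$$

Let $\mathfrak S(M)=\mathbb E'[\mathcal V'M\mathcal V']$, where the expectation is over an independent copy $\mathcal V'$ of $\mathcal V$. Its block diagonal part is

$$\mathfrak D(M)=\operatorname{diag}\big(\mathcal S(M_{22}),\mathcal S^*(M_{11})\big).$$

Its upper right block is $T^{-1}\sum_\ell U_\ell M_{21}^\top\Lambda_\ell$, which has norm at most $C\|M\|/T$. The lower left block has the same bound. Since $\sum\|\Lambda_\ell\|\le C$, equations (A.1) and (A.4) yield

$$\mathfrak S(M)=\mathfrak D(\mathbb EM)+O_*(1/T),\qquad M\in\{\mathcal G,\mathcal F\}. \tag{A.5}$$

*Part 1.* Integration by parts gives $\mathbb E[\mathcal V\mathcal G]=-\mathbb E[\mathfrak S(\mathcal G)\mathcal G]$. Taking expectations in $(\mathcal A+\mathcal V)\mathcal G=I$, we obtain

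$$\{\mathcal A-\mathfrak D(\mathbb E\mathcal G)\}\,\mathbb E\mathcal G=I+O(1/T).$$

Write $\bar P=\mathbb EP$ and $\bar Q=\mathbb EQ$, which are positive semidefinite and bounded. The diagonal blocks of the last display show that both are invertible, with

$$\bar P^{-1}=I+\mathcal S(\bar Q-I)+O(1/T),\qquad\bar Q^{-1}=\mathcal S^*(\bar P)+O(1/T).$$

Let $a_\pm\ge0$ be the smallest numbers with $(1-a_-)I\preceq\bar Q\preceq(1+a_+)I$. Then $a_-\le1$ and $a_+\le C$. By positivity of $\mathcal S$,

$$(1-\kappa a_--C/T)I\preceq\bar P^{-1}\preceq(1+\kappa a_++C/T)I.$$

Invert, apply the positive map $\mathcal S^*$ with $\mathcal S^*(I)=I$, and invert again. The same bounds then hold for $\bar Q$, with a larger $C$. Thus $a_\pm\le\kappa a_\pm+C/T$, and $a_\pm=O(1/T)$ because $\kappa<1$.

Also $\mathbb EW=0$, since $W$ is odd in $\mathbf Z$. Hence

$$\mathbb E\mathcal G=J+O(1/T),\qquad J=\operatorname{diag}(I,-I).$$

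Together with (A.4), this proves Part 1.

*Part 2.* Integration by parts gives

$$\mathbb E[\mathcal V\mathcal F]=-\mathbb E[\mathfrak S(\mathcal G)\mathcal F+\mathfrak S(\mathcal F)\mathcal G].$$

Take expectations in $(\mathcal A+\mathcal V)\mathcal F=\tilde E\mathcal G$. Using (A.5) and $\mathcal A-\mathfrak D(J)=J+O(1/T)$, we get

$$J\,\mathbb E\mathcal F=\{\tilde E+\mathfrak D(\mathbb E\mathcal F)\}J+O(1/T).$$

The diagonal blocks read $\mathbb E\mathcal F_{11}=E+\mathcal S(\mathbb E\mathcal F_{22})+O(1/T)$ and $\mathbb E\mathcal F_{22}=\mathcal S^*(\mathbb E\mathcal F_{11})+O(1/T)$. Since $\mathcal F_{11}=PEP$ and $\Phi$ contracts by the factor $\kappa$, Part 2 follows.

*Part 3.* Each entry of $H-\bar H$ is $O_*(1/T)$ by (A.4). For $E=\sum_{|\ell|\le L}a_\ell U_\ell$, we have

$$(T-L)|a|^2\le\|E\|_F^2\le T|a|^2,\qquad\|E\|^2\le(2L+1)|a|^2.$$

Now $a^\top\bar Ha=T^{-1}\langle\mathbb E[PEP],E\rangle$. This is at most $C|a|^2$. By Part 2 and $\langle\Phi^n(E),E\rangle\ge0$, it is at least $(1-CL/T)|a|^2$. ∎

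### A.3 Quadratic Forms in the Residuals

Define

$$\bar\Gamma_\ell=\sum_{m\in\mathbb Z}\bar H_{\ell m}\Gamma_m,\qquad\sigma_T^2=2\sum_{\ell\in\mathbb Z}\operatorname{tr}(B\bar\Gamma_\ell B\Gamma_\ell^\top),\qquad\zeta=\sqrt T\operatorname{tr}\{B(\mathbf u^\top P\mathbf u/T-\Gamma_0)\}.$$

Then $\sigma_T^2\le C$. By Isserlis' formula, $\sigma_T^2$ is the expected conditional variance of $\zeta$ given $P$ when $\mathbf u$ is replaced by an independent copy. In particular, $\sigma_T^2\ge0$.

The next lemma shows that the actual dependence between $\mathbf u$ and $P$ is negligible.

**Lemma 4.**

1. *$\mathbf u^\top PU_\ell P\mathbf u/T=\bar\Gamma_\ell+O_*(T^{-1/2})$.*
2. *$|\mathbb Ee^{\mathrm is\zeta}-e^{-\sigma_T^2s^2/2}|\le C(|s|+s^2)T^{-1/2}$.*
3. *$\|\zeta\|_{L^n}\le C\sqrt n$ for $2\le n\le2\log T$.*

*Proof.* Fix a column $\mathbf u_i$ of $\mathbf u$. Put $c_m=\mathbb E[Z_{t+m}u_{t,i}]$ and $w_m=Wc_m$. Then $\sum|c_m|\le C$, and $c_0=0$ by the definition of $u_t$.

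Let $\iota_t$ be the $t$th unit vector of $\mathbb R^T$. The derivative $\partial_t$ associated with $u_{t,i}$ acts by

$$\partial_tV=T^{-1/2}\sum_{m\ne0}U_m\iota_tc_m^\top,\qquad\partial_t\mathbf u_j=\sum_m\Gamma_m(j,i)U_m\iota_t.$$

From (A.2), $dP=-P(dV)W^\top-W(dV)^\top P$ and $dW=P(dV)Q-W(dV)^\top W$. Hence

$$\partial_tP=-T^{-1/2}\sum_{m\ne0}\big(PU_m\iota_tw_m^\top+w_m\iota_t^\top U_m^\top P\big). \tag{A.6}$$

For any matrix $M$ and vector $z$, it follows that

$$\sum_t\iota_t^\top M(\partial_tP)z=-T^{-1/2}\sum_{m\ne0}\big\{\operatorname{tr}(MPU_m)\,w_m^\top z+z^\top PU_mMw_m\big\}. \tag{A.7}$$

If $M=I$ and $z=O_*(\sqrt T)$, then (A.7) is $O_*(1)$ by Lemma 3(1). This is where the weights remove the bias.

*A preliminary bound.* For deterministic $a\in\mathbb R^d$, integration by parts and Lemma 3(1) give

$$\mathbb E[\mathbf u_i^\top Wa]=T^{-1/2}\sum_{m\ne0}\mathbb E\big[\operatorname{tr}(PU_m)c_m^\top Qa-(Wa)^\top U_mw_m\big]=O(T^{-1/2}|a|).$$

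The gradient of $\mathbf u_i^\top Wa$ has norm at most $\|\mathcal G\||a|+2T^{-1/2}\|\mathcal G\|^2|\mathbf u_i||a|$. By concentration, for every $i$,

$$\mathbf u_i^\top Wa=O_*(|a|). \tag{A.8}$$

*Part 1.* Integrate by parts in $\mathbf u_i$ in the expression $\mathbb E[\mathbf u_i^\top PU_\ell P\mathbf u_j]$. There are three terms.

- Differentiating $\mathbf u_j$ gives $T\sum_mH_{\ell m}\Gamma_m(i,j)$.
- Differentiating the first $P$ gives (A.7) with $M=I$, which is $O_*(1)$.
- Differentiating the second $P$ gives (A.7) with $M=PU_\ell$ and $z=\mathbf u_j$. This is $O_*(\sqrt T)$ by (A.8).

So the mean of $\mathbf u^\top PU_\ell P\mathbf u/T$ is $\bar\Gamma_\ell+O(T^{-1/2})$. The gradient of each entry is $O_*(T^{-1/2})$, and concentration proves Part 1.

*Part 2.* Let $\varphi$ be smooth and bounded, with bounded derivative. Integrate by parts in $\mathbf u_i$ in $\mathbb E[\mathbf u_i^\top P\mathbf u_j\,\varphi(\zeta)]$. The terms that do not differentiate $\varphi$ equal $\varphi(\zeta)$ times

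$$\sum_m\operatorname{tr}(PU_m)\Gamma_m(j,i)+O_*(1)=T\Gamma_0(i,j)+O_*(1).$$

Multiply by $B_{ij}/\sqrt T$ and sum over $i,j$, recalling that $\partial_t$ and $w_m$ depend on $i$. This gives

$$\mathbb E[\zeta\varphi(\zeta)]=\mathbb E[\tau\varphi'(\zeta)]+O(T^{-1/2}\|\varphi\|_\infty),\qquad\tau=T^{-1/2}\sum_{i,j,t}B_{ij}(P\mathbf u_j)_t\,\partial_t\zeta.$$

The part of $\partial_t\zeta$ that differentiates $\mathbf u$ contributes to $\tau$ the amount

$$2\sum_m\operatorname{tr}\Big(B\,\frac{\mathbf u^\top PU_mP\mathbf u}T\,B\Gamma_m^\top\Big)=\sigma_T^2+O_*(T^{-1/2}),$$

by Part 1. By (A.6) and (A.8), the part that differentiates $P$ contributes

$$-2T^{-3/2}\sum_{i,j,i',j'}B_{ij}B_{i'j'}\sum_{m\ne0}(\mathbf u_{i'}^\top PU_mP\mathbf u_j)(w_m^\top\mathbf u_{j'})=O_*(T^{-1/2}).$$

Take $\varphi(\zeta)=e^{\mathrm is\zeta}$. The characteristic function $\chi$ of $\zeta$ then satisfies

$$\chi'(s)=-s\sigma_T^2\chi(s)+O\big((1+|s|)T^{-1/2}\big),\qquad\chi(0)=1.$$

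Integrating this equation proves Part 2.

*Part 3.* The choice $\varphi=1$ gives $\mathbb E\zeta=O(T^{-1/2})$. Moreover,

$$|\nabla\zeta|\le C(1+\|\mathcal G\|)^2(1+\|\mathbf u\|_F^2/T).$$

By Lemma 2 and Gaussian moment bounds, the right side has bounded $L^n$ norm for $n\le2\log T$. Concentration completes the proof. ∎

### A.4 Estimated Weights and Proof of Theorem 2

**Lemma 5.** *Outside an event of probability $O(T^{-2})$, program (5) has a unique solution, and*

$$\|\hat P-P\|+\|\hat H-\bar H\|\le CT^{-17/30}.$$

*Proof.* Let $D_L$ be $D_0$ with its diagonals beyond lag $L$ removed. Then $\|D_L-D_0\|\le CL^{-4}\le CT^{-4/5}$.

For vectors $a$ with $a_\ell=a_{-\ell}$, put $D(a)=D_L+\sum_{|\ell|\le L}a_\ell U_\ell$. Let $f(a)$ be the objective of (5) at $D(a)$, divided by $T$. On the ball $|a|\le T^{-2/3}$,

$$\|D(a)-D_0\|\le C\sqrt L\,T^{-2/3}\le CT^{-17/30}.$$

On $\mathcal E$, (A.3) gives the same bound for $\|P(D(a))-P\|$. Let $H(a)$ be $H$ computed with $P(D(a))$ in place of $P$. The bound on $\|E\|_F$ in the proof of Lemma 3(3) gives $\|H(a)-H\|\le C\|P(D(a))-P\|$. Hence, with the required probability,

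$$\|H(a)-\bar H\|\le CT^{-17/30}\quad\text{and}\quad H(a)\succeq I/2$$

throughout the ball.

The Hessian of $f$ is the restriction of $-H(a)$ to symmetric vectors. Its derivative at zero in direction $a$ is

$$\sum_{|\ell|\le L}a_\ell\big[T^{-1}\operatorname{tr}\{P(D_L)U_\ell\}-1\{\ell=0\}\big].$$

By Lemma 3(1) and (A.3), this is at most $CT^{-7/10}|a|$ for all $a$, again with the required probability. Therefore

$$f(a)-f(0)\le CT^{-7/10}|a|-|a|^2/4<0\qquad\text{when }|a|=T^{-2/3}.$$

So $f$ has a strict local maximum inside the ball. By concavity, it is the unique global maximum. ∎

**Proof of Theorem 2.** Since $\hat P\mathbf Z=0$, we may replace $\mathbf Y$ by $\mathbf u$ in all estimators. Lemma 5 gives $\hat\zeta-\zeta=O_P(T^{1/2-17/30})=o_P(1)$. Part 1 now follows from Lemma 4(2).

For Part 2, use the Euclidean norm on arrays indexed by $|\ell|\le L$. By Lemmas 4(1) and 5, the distance between $(\hat\Gamma_\ell)$ and $(\bar\Gamma_\ell)$ is $O_P(\sqrt{L/T})$. Also

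$$\bar\Gamma_\ell=\sum_{|m|\le L}\bar H_{\ell m}\Gamma_m+O(L^{-4}).$$

By Lemmas 3(3) and 5, both arrays are bounded in probability, and $\hat H^{-1}(\hat\Gamma_\ell)$ is within $o_P(1)$ of $(\Gamma_\ell)$. Substitution in (7) proves Part 2, since the terms of $\sigma_T^2$ with $|\ell|>L$ sum to $O(L^{-4})$.

For Part 3, let $\mathsf C$ be the block matrix with blocks $\mathbb E[\mathbf u_i\mathbf u_j^\top]=\sum_\ell\Gamma_\ell(i,j)U_\ell$. Lemma 3(2) gives

$$\sigma_T^2=\frac2T\sum_{n\ge0}\big\langle(\mathrm{id}\otimes\Phi^n)\mathsf C,\ (B\otimes I)\mathsf C(B\otimes I)\big\rangle+O(1/T). \tag{A.9}$$

By complete positivity, each term is an inner product of positive semidefinite matrices and is therefore nonnegative. The term $n=0$ contributes $\sigma_{0,T}^2$. ∎

### A.5 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Start from $S_0=s$ under any admissible policy. Put $\nu_0=A_0$, and $\nu_t=\gamma^{t/2}(A_t-b^\top S_t)$ for $t\ge1$. By Assumption 1, admissibility is equivalent to $\mathbb E|\nu|^2<\infty$. Linearity of (1) gives

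$$\gamma^{h/2}y_h=\gamma^{h/2}\Psi_hs+(\mathcal R\nu)_h+n_h,$$

where $n_h$ is a centered linear function of the shocks that does not depend on the policy.

By Parseval's identity and Assumption 5, $\mathcal R^\top\mathcal R\succeq C_0^{-2}I$. The loss is therefore strictly convex and coercive on the Hilbert space of adapted sequences $\nu$. It has a unique minimizer, which uses no randomization.

Splitting $\nu$ into its mean and its centered part splits the loss into two separate terms. The optimal mean is thus $-(\mathcal R^\top\mathcal R)^{-1}\mathcal R^\top(\gamma^{h/2}\Psi_hs)_h$. Its first entry is $A_0$, which is linear in $s$ with $j$th coefficient $\beta(\theta)$. By Bellman's principle, the same rule applies at every date. ∎

**Proof of Theorem 1.** Put $v_t=x_t-\mathbb E[x_t\mid Z_t]$ and $e_{h,t}=y_{t+h}-\mathbb E[y_{t+h}\mid X_t]$. Both are uncorrelated with $Z_t$, and $\mathbb E[e_{h,t}v_t^\top]=0$.

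*Checking the assumptions.* We have $\bar Z_t=O\bar X_t$ with $OO^\top=I$. The sum in (2) is the trace of a positive semidefinite spectral density, so $p_{\rm eff}(Z)\le p_{\rm eff}(X)$.

A filter $\sum_{h\ge0}a_h\bar X_{t+h}$ with $\sum(1+h)^5\|a_h\|\le C$ inherits the decay in Assumption 2, because

$$1+|\ell|\le(1+|\ell+h-h'|)(1+h)(1+h').$$

By Assumption 4, $v_t$ is a bounded linear function of $\bar X_t$, and $e_{h,t}$ is a bounded linear function of $(\bar X_t,\bar X_{t+h})$. Hence Assumption 6 holds for $u_t=(v_t,\gamma^{h/4}e_{h,t})$, uniformly in $h$.

*Error in $\hat\theta$.* Since $\hat P\mathbf Z=0$, for $h\le L$,

$$\hat\Omega=\mathbf v^\top\hat P\mathbf v/T,\qquad\hat\theta_h-\theta_h=\gamma^{h/2}(\mathbf e_h^\top\hat P\mathbf v/T)\hat\Omega^{-1}. \tag{A.10}$$

By Lemma 4(3) and Minkowski's inequality, the variable

$$\|\mathbf v^\top P\mathbf v/T-\Omega\|+\sum_{h\le L}\gamma^{h/2}\|\mathbf e_h^\top P\mathbf v/T\|$$

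has $L^n$ norm at most $C\sqrt{n/T}$ for $2\le n\le2\log T$. On the event of Lemma 5, replacing $P$ by $\hat P$ changes it by $O_*(T^{-17/30})$. Assumption 4 also gives $\|\theta_h\|\le C\gamma^{h/2}$, so the terms with $h>L$ sum to $o(1/T)$.

Write $\|\theta\|_1=\sum_h\|\theta_h\|$. Markov's inequality with $n=2$ and with $n=\lceil\log T\rceil$ gives

$$\|\hat\Omega-\Omega\|+\|\hat\theta-\theta\|_1=O_P(T^{-1/2}),\qquad\mathbb P\big(\|\hat\theta-\theta\|_1>C\sqrt{\log T/T}\big)=O(T^{-2}).$$

The map $\theta\mapsto(\mu,\mathcal R)$ is linear and bounded for $\|\cdot\|_1$, and $\mathcal R^\top\mathcal R\succeq C_0^{-2}I$. So $\beta(\cdot)$ has bounded first and second derivatives on a ball of fixed radius around $\theta$. A union bound over $j\le p\le T$ proves Part 2.

*Normal approximation.* Let $K_h=\partial\beta(\theta)/\partial\theta_h$. Then $\sup_h\|K_h\|\le C$ and $\sup_h\|\hat K_h-K_h\|=O_P(T^{-1/2})$. Put

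$$\xi_t=\sum_{h\le L}\gamma^{h/2}K_h^\top e_{h,t}.$$

Taylor's formula and (A.10) give

$$\hat\beta_j-\beta_j^*=\operatorname{tr}(\boldsymbol\xi^\top\hat P\mathbf v\,\Omega^{-1})/T+O_P(1/T).$$

The series $u_t=(v_t,\xi_t)$ satisfies Assumption 6 by the filter bound. Let $B$ be $\hat B$ with $\Omega$ in place of $\hat\Omega$. Then $\operatorname{tr}(B\Gamma_0)=0$, so $\sqrt T(\hat\beta_j-\beta_j^*)=\hat\zeta+o_P(1)$. Theorem 2(1) gives the normal approximation.

*Standard error.* Modulo the columns of $\mathbf Z$, the matrix $\mathbf x$ equals $\mathbf v$, and $\hat{\boldsymbol\xi}$ differs from $\boldsymbol\xi$ by a matrix of norm $O_P(1)$. Replacing $(\mathbf v,\boldsymbol\xi)$ by $(\mathbf x,\hat{\boldsymbol\xi})$ therefore changes the array $(\hat\Gamma_\ell)$ by $O_P(\sqrt{L/T})$. Also $\hat B-B=o_P(1)$ and $\|\hat H^{-1}\|=O_P(1)$. Theorem 2(2) now gives $\hat\sigma_j^2-\sigma_T^2=o_P(1)$. ∎

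### A.6 Proof of Proposition 1

The action $A_t=0$ minimizes every term of the loss, so $\beta^*=0$.

Scale the controls to unit variance. Let $\Pi=P(I)$ and $\pi_\ell=\operatorname{tr}(\Pi U_\ell)/T$. Since $I-\Pi$ is a projection of rank $d$, we have $|\pi_\ell-1\{\ell=0\}|\le d/T$.

The standard net bound for Gaussian quadratic forms shows that, with probability tending to one, $\mathbf Z^\top\mathbf Z/T$ and $\mathbf Z^\top U_1\mathbf Z/T$ are within $C\sqrt c$ of $I$ and $\rho I$. For small $c$, this gives

$$\pi_1=-T^{-1}\operatorname{tr}\{(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top U_1\mathbf Z\}=-c\rho+O(c^{3/2}).$$

The regressors $x_t=(y_t,A_t)$ and the errors $e_{h,t}$ are independent of $\mathbf Z$. For any two of their scalar components $a$ and $a'$, the form $\mathbf a^\top\Pi\mathbf a'/T$ has conditional mean $\sum_\ell\pi_\ell\operatorname{Cov}(a_{t+\ell},a_t')$ and conditional variance $O(1/T)$.

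Use (A.10) with $\Pi$ in place of $\hat P$. Here $\Omega=\operatorname{diag}(2,1)$, $e_{0,t}=0$ and $e_{1,t}=\epsilon_{t+1}$. With probability tending to one,

$$\hat\theta_0=\theta_0,\qquad\|\hat\theta-\theta\|_1\le Cc,\qquad\hat\theta_1^{(1)}=\sqrt\gamma\,\pi_1/2+O(c^2).$$

At the true $\theta$, we have $\mu=(1,0,0,\dots)$, and $\mathcal R$ is $\sqrt\gamma$ times the shift. Thus $\mathcal R^\top\mu=0$. In a direction $\Delta$ with $\Delta_0=0$, the derivative of (4) is $-\Delta_1^{(1)}/\sqrt\gamma$. Hence

$$\beta(\hat\theta)=-\pi_1/2+O(c^2)=c\rho/2+O(c^{3/2}).\qquad∎$$

### A.7 Proof of Theorem 3

*Common construction.* Let $v,z_1,\dots,z_n$ be independent Gaussian series with a common smooth spectral density $\phi$, normalized to have average one. Let $w$ and $\epsilon$ be further independent standard Gaussian white noises. For $\alpha\in\{0,1\}$ and $a\in\mathbb R^n$, set

$$Y_t=(v_t,\ v_t+w_t+\epsilon_t),\qquad Z_t=(z_t,\ w_t+\alpha v_t+a^\top z_t).$$

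The coefficient on $v_t$ in the regression of $Y_{t,2}$ on $(v_t,Z_t)$ is $1-\alpha$. The span of $Z_t$ does not depend on $a$. Hence Assumption 6 holds with a constant depending only on $\phi$. Also $\operatorname{Var}(v_t\mid Z_t)\ge1/2$ and $p_{\rm eff}(Z)\le(n+1)\max\phi$.

Draw $a\sim N(0,\tau^2I)$. The law of $(\mathbf Y,\mathbf z)$ does not depend on $\alpha$. Given these data, the last column of $\mathbf Z$ is Gaussian with covariance $I/2+\tau^2\mathbf z\mathbf z^\top$, and its means under the two values of $\alpha$ differ by $\mathbf v$.

As $\tau\to\infty$, the conditional Kullback–Leibler divergence decreases to $\Delta^2$, where $\Delta$ is the distance from $\mathbf v$ to the column space of $\mathbf z$. Suppose $\mathbb E\Delta^2\to0$. For a suitable $\tau=\tau_T$, the total variation distance between the two mixtures then tends to zero. The two coefficients differ by one, so inestimability follows.

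*Part 2.* Choose $\delta>0$ and $\varrho>0$ with

$$(1+\delta)(1+2\delta)<\kappa,\qquad(1+2\delta)\varrho<\min(c,1).$$

Take $\phi$ even, smooth and supported on $[-\pi\varrho,\pi\varrho]$, with $\max\phi\le(1+\delta)/\varrho$. Let $n=\lceil(1+2\delta)\varrho T\rceil$. Both dimension constraints hold for large $T$.

Let $\mathcal T$ be the covariance matrix of $\mathbf v$, and put $T'=\lceil(1+\delta)T\rceil$. Consider the $T\times T$ matrix with entries

$$\frac1{T'}\sum_{m=0}^{T'-1}\phi(2\pi m/T')\,e^{2\pi\mathrm im(s-t)/T'}.$$

Its rank is at most $q=\lfloor\varrho T'\rfloor+1$. Its entries differ from those of $\mathcal T$ by sums of Fourier coefficients of $\phi$ at lags of size at least $\delta T$. These sums are smaller than any power of $T$. So the decreasingly ordered eigenvalues of $\mathcal T$ satisfy $\sum_{i>q}\lambda_i\to0$.

We finish with the argument used for randomized range finding by Halko et al. (2011). In an eigenbasis of $\mathcal T$, the first $q$ standardized rows of $\mathbf z$ and $\mathbf v$ form a standard Gaussian $q\times n$ matrix $G$ and an independent standard Gaussian vector $g'$.

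The vector $a'=G^\top(GG^\top)^{-1}g'$ makes $\mathbf za'$ agree with $\mathbf v$ in these rows. It is independent of the remaining rows, and $\mathbb E|a'|^2=q/(n-q-1)=O(1)$. Therefore

$$\mathbb E\Delta^2\le(1+\mathbb E|a'|^2)\sum_{i>q}\lambda_i\to0.$$

*Part 1.* Take $\phi\equiv1$, and let $n=T+L$ be the number of observed dates. Then $\Delta=0$ almost surely. Consider the economy with state $(y_t,v_t,Z_t)$, target $y_t$, and

$$y_{t+1}=A_t+v_t+w_t+\epsilon_t,\qquad A_t=\eta_t\sim N(0,1).$$

It has the form (1), since $w_t$ is a linear function of the state and $\epsilon_t$ first appears at date $t+1$.

The vector $X_t$ is an invertible linear transformation of $(y_t,v_t,w_t,z_t,A_t)$. These coordinates are independent at each date, and each is white noise. Thus $p_{\rm eff}(X)=n+4\le\kappa T$ for large $T$. Correlations vanish beyond lag one, and $\sum_h\psi_hz^h=z$. Hence Assumptions 1–5 hold for the variable $v_t$ with a fixed $C_0$.

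The optimal rule is $A_t=-(v_t+w_t)$. In the observed coordinates, its coefficient on $v_t$ is $\alpha-1$. The data are a function of $(\mathbf Y,\mathbf Z)$, the actions and $y_1$. The last two are independent of $(\mathbf Y,\mathbf Z)$, and their law does not depend on $\alpha$. The common argument therefore applies. ∎
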